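# Feature Incremental Clustering with Polylogarithmically Many Retrainings

Claude

*Autonomous unpublished manuscript*

**Abstract.** When instances keep acquiring new features, model reuse keeps the old cluster centers and only extends them to the new coordinates. Its existing guarantees depend on the old centers still being good, which one new feature can make false. Two questions follow. (i) Over an arbitrarily long stream of features, how often must a near-optimal $k$-means model be retrained, and how often must an instance change its label? (ii) Which algorithms can achieve these numbers? We give a randomized online algorithm that maintains a $(1+\varepsilon)$-approximation with at most $k$ centers. In expectation it retrains only $\mathrm{poly}(\log n,1/\varepsilon)$ times per doubling of the optimal cost, whatever $k$ and the number of features are. A bound of the same form holds for the label changes of each of the $n$ instances. Between retrainings the algorithm reads no old feature and alters no existing coordinate of a center. Its retraining step takes exponential time, but a variant with $(1+\delta)k$ centers and a constant approximation factor runs in polynomial time. Randomization is essential: deterministic algorithms can be forced to make $\Omega(k)$ retrainings, or $\Omega(k/\log k)$ label changes per instance, while the optimum grows by only a constant factor.

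## I. Introduction

In many clustering tasks the description of each instance grows over time. A monitored subject is fitted with more sensors, or a document collection is indexed by a larger vocabulary. Learning with such features has been studied mainly for classification [1], [2]. Zhang and Hou [3] recently formulated Feature Incremental Clustering (FIC) and compared four extensions of $k$-means. They favor model reuse (FIC-MR), which does not need the old data and penalizes any movement of the old coordinates of the centers.

Their analysis covers one increment, and its strength depends on the quality of the old centers. A deployed system meets many increments, and any one of them can make the old centers arbitrarily bad. Model reuse is useful in the long run only if such failures can be made rare. We study this with a fixed set of instances followed through all stages, whereas [3] draws a fresh sample at its second stage.

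Two questions arise: (i) how many retrainings and label changes are needed to stay near-optimal at every stage? (ii) can a deterministic rule, such as minimizing a penalized objective, achieve these numbers?

The closest theory is consistent clustering, in which instances arrive and distances stay fixed. Lattanzi and Vassilvitskii [4] maintain a constant approximation with $\tilde O(k^2)$ center changes. Fichtenberger et al. [5] reduce this to $\tilde O(k)$, and Chan et al. [6] reach the factor $1+\varepsilon$. Other work bounds the center changes relative to the best offline sequence [7], or limits the label changes in a single transition [8]–[10]. These results do not answer our questions, because one feature moves all $n$ instances at once and the number of features is unbounded. Retraining only when the optimum grows is also insufficient. A feature can ruin the current model and leave the optimum unchanged, and this can happen $k-1$ times in a row.

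We answer both questions without assumptions on the features. Our contributions are as follows.

- We show that appending coordinates can stretch short distances only a limited number of times, apart from small exceptional sets (Theorem 1). The proof uses mutual information.
- We prove that polylogarithmically many retrainings and label changes per doubling of the optimum suffice for a $(1+\varepsilon)$-approximation with $k$ centers (Theorem 2). We also give a polynomial-time variant (Theorem 3).
- We prove that a logarithmic number of retrainings is necessary, and that deterministic algorithms are exponentially worse in both measures (Theorems 4 and 5).

Section II fixes the setting. Section III presents the algorithms, and Section IV states their guarantees. Section V concludes, and Section VI contains the proofs.

## II. Background

### A. Notations

There are $n$ instances, and $2\le k<n$. At each stage $t=1,\dots,T$, every instance receives a new block of real features. The stream is arbitrary, but it does not depend on the algorithm's random choices.

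Let $\mathbf x_i^t$ collect the features of instance $i$ up to stage $t$, and let $D_t(i,j)=\|\mathbf x_i^t-\mathbf x_j^t\|^2$. We use $D_t$ for centers too, after truncating them to stage $t$. For a set $U$, put $D_t(i,U)=\min_{\mathbf u\in U}D_t(i,\mathbf u)$. These quantities are nondecreasing in $t$. They satisfy the triangle inequality up to a factor $2$ along two steps, and up to a factor $3$ along three steps.

For a vector $w$, write $w(Z)=\sum_{i\in Z}w_i$. Constants in $O(\cdot)$ are absolute.

### B. $k$-Means

Let $\mathrm{OPT}_t(m)=\min_{|U|\le m}\sum_iD_t(i,U)$, with value $\infty$ for $m\le0$. Let $\Delta$ be the ratio of $\mathrm{OPT}_T(k)$ to the first positive value of $\mathrm{OPT}_t(k)$, with $\Delta=1$ if there is none.

For a partition $\Pi$, let $c_i$ be the squared distance at stage $t$ from $i$ to the centroid of its cluster $A$, and let $\mathrm{cost}_t(\Pi)=\sum_ic_i$. The *load* of $i$ is

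$$v_t^\Pi(i)=\frac1{|A|}\sum_{j\in A}D_t(i,j)=\frac1{|A|}\sum_{j\in A}(c_i+c_j).\tag{1}$$

The loads sum to $2\,\mathrm{cost}_t(\Pi)$.

**Definition 1.** A *model* at stage $t$ is a numbered family $U_t$ of centers, together with a label for each instance that names one of them. Its cost is the sum of squared distances from the instances to their named centers. It is *$\alpha$-approximate* if this cost is at most $\alpha\,\mathrm{OPT}_t(k)$.

**Definition 2.** Stage $t\ge2$ *reuses* the model if truncating the centers of $U_t$ to stage $t-1$ gives exactly the set $U_{t-1}$. Otherwise stage $t$ is a *retraining*.

Up to repeated centers, reuse means that the penalty of FIC-MR is zero.

## III. Feature Incremental Clustering

While $\mathrm{OPT}_t(k)=0$, both of our algorithms use the distinct instance vectors as centers. When a class of equal instances splits, its largest part keeps the label. These stages involve no retraining, and each instance changes its label at most $\log_2n$ times.

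After that, the algorithms work in *runs*. A run starts from a newly computed partition and then only reuses the model. If a run is abandoned at some stage, a new run starts at the same stage and supplies the output.

### A. The Reuse Procedure

A run is specified by a starting stage $s$, a partition $\Pi$, and numbers $B>0$, $\zeta\in(0,1]$ and $\lambda>0$. Its *levels* are the numbers $16^j\zeta B/n$ for integers $j\ge0$.

Each cluster of $\Pi$ receives its centroid as an *original center*, and a uniformly random member as the *anchor* of that center. Let $\mathbf u(i)$ and $a(i)$ be the center and anchor of the cluster of $i$. Put

$$c_i=D_s(i,\mathbf u(i)),\qquad g_i=D_s(i,a(i)),\qquad \beta_i^0=c_i+2\zeta(g_i+B/n).$$

Instance $i$ starts with the budget $\beta_i=\beta_i^0$ and a list containing only $\mathbf u(i)$. Its label is always the first center on its list.

At each stage $t>s$, every center appends the new block of its anchor. Then each instance $i$, in turn, deletes from its list all centers with $D_t(i,\mathbf u)>\beta_i$. As long as its list is empty, it makes a *request*:

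1. Let $r$ be the least level that is at least $16\beta_i$, and set $\beta_i=r$.
2. With probability $\min\{1,r/\lambda\}$, create a *clone*. This is a new center with anchor $i$. It consists of the center that labeled $i$ at stage $t-1$, followed by the new block of $i$.
3. List all centers with $D_t(i,\mathbf u)\le r$, in a fresh uniformly random order.

Every such stage reuses the model. It needs only the centers, the new blocks and the table of squared distances from instances to centers.

We will use two facts. First, the squared distance from a clone to its anchor is constant in time and at most $r/16$. Second,

$$D_t(i,\mathbf u(i))=c_i+D_t(i,a(i))-g_i.\tag{2}$$

### B. FIC-ER Algorithm

Entropic Retraining (FIC-ER) holds some centers in reserve for clones. It also chooses $\Pi$ at random, so that the expected load is spread as evenly as possible.

Fix $\varepsilon\in(0,1]$. Let $\sigma=10^{-6}$, $\zeta=\sigma\varepsilon$ and $L=\lceil\log_2(n/\zeta)\rceil$. Define

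$$p_0=0,\qquad p_{l+1}=p_l+\lceil\sigma(p_l+1)/L\rceil.$$

Let $P$ be the least index with $p_P\ge k$, so that $P=O(L^2)$. Put $\gamma=\zeta/P$ and $\eta=\sigma\zeta\gamma$.

**Choosing the reserve.** The stages with positive optimum are divided into consecutive *epochs*. If an epoch begins at stage $s_0$, let $B=\mathrm{OPT}_{s_0}(k)$, and let $l<P$ be the least index with

$$\mathrm{OPT}_{s_0}(k-p_{l+1})>\mathrm{OPT}_{s_0}(k-p_l)+\gamma B.$$

Put $p=p_l$, $q=p_{l+1}-p_l$, $m=k-p$ and $b=\mathrm{OPT}_{s_0}(m)+\eta B$. The epoch lasts as long as $\mathrm{OPT}_t(m)\le b$. By minimality of $l$, we have $B\le b\le(1+\zeta)B$. Throughout the epoch,

$$b-\eta B\le\mathrm{OPT}_t(m)\le b,\qquad \mathrm{OPT}_t(m-q)>b+\gamma B/2.\tag{3}$$

**Choosing the partition.** Call a partition *admissible* at stage $t$ if it has at most $m$ clusters and $\mathrm{cost}_t(\Pi)\le b$. Let $K_t$ be the set of probability vectors $w$ on the instances for which some distribution $\nu$ on admissible partitions satisfies

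$$\mathbb E_{\Pi\sim\nu}\,v_t^\Pi(i)\le2b\,w_i\quad\text{for all }i.\tag{4}$$

This set is a nonempty polytope. Let $w^t$ be its point of maximum entropy, and let $\nu_t$ satisfy (4) for $w^t$.

A run starting at stage $s$ draws $\Pi\sim\nu_s$. It uses the value $B$ of the epoch containing $s$, and $\lambda=\varepsilon B/(p+1)$. It is abandoned when it has more than $k$ centers or its cost exceeds $(1+\varepsilon)B$. These quantities depend only on features already seen, and they need to be computed only when a run starts.

### C. FIC-FR Algorithm

Fast Retraining (FIC-FR) is allowed $p$ extra centers, where $0\le p\le k$. A run starts from a partition into at most $k$ clusters, found by a polynomial-time constant-factor algorithm for $k$-means [11]. Let $B$ be the cost of this partition. The run uses $\zeta=1$ and $\lambda=C_1B/(p+1)$, where $C_1$ is a large absolute constant. It is abandoned when it has more than $k+p$ centers or its cost exceeds $C_1B$.

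Several ingredients have precedents. The cloning probability adapts Meyerson's rule for online facility location [12]. Freeing centers in advance is used in [5]. Entropy regularization limits the number of rebuilds in decremental matching [13], [14]. The random lists follow randomized paging [15].

## IV. Retraining Bound Analysis

We begin with a geometric fact about growing feature spaces, on which both upper bounds rest.

**Theorem 1.** Let $N\ge2$ points receive features in stages, and let $\omega$ be a probability vector on them. Let $0<r_0\le r_1$ and $\zeta,\xi\in(0,1]$. The stages can be split into

$$O\!\left(\frac{\log N\,\log(2r_1/r_0)}{\zeta\,\xi}\right)$$

intervals, called *windows*, with the following property. Each window has a set $Z$ with $\omega(Z)\le\xi$ such that, for all $s\le t$ in the window and all $i,j\notin Z$ with $D_s(i,j)\le r_1$,

$$D_t(i,j)\le D_s(i,j)+2\zeta\,\big(D_s(i,j)+r_0\big).\tag{5}$$

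The proof is in Section VI-A.

**Remark 1.** The bound is tight when $\xi=1/3$ and $r_1\ge2r_0$. Take the $N=2^d$ corners of a box, with uniform weights and all squared sides equal to $r_0$. At each stage, multiply by $1+5\zeta$ one squared side that is still at most $r_1$. Every stage then violates (5) on a perfect matching, and so needs a new window.

Our main result is the following.

**Theorem 2 (FIC-ER).** On every stream, FIC-ER outputs at every stage a $(1+\varepsilon)$-approximate model with at most $k$ centers. Its expected number of retrainings is

$$O\big(\varepsilon^{-7}\log^{11}(n/\varepsilon)\,\log(2\Delta)\big).$$

For each instance, the expected number of label changes is $O\big(\varepsilon^{-7}\log^{13}(n/\varepsilon)\log(2\Delta)\big)$.

The proof is in Section VI-B.

**Remark 2.** The approximation holds with probability one, and the bounds involve neither $k$, nor $T$, nor the dimension. Retraining optimizes over all partitions and takes exponential time. For small $\varepsilon$, even a single stage is NP-hard [16].

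**Remark 3.** The reused centers also generalize. Suppose the instances are i.i.d. with norm at most $R$, and let $\mathcal L_t$ be the expected clustering risk at stage $t$. The model costs at most $2nR^2$, so some center has norm at most $3R$. Centers of norm above $5R$ are therefore never nearest to a point of the support. It follows that

$$\mathcal L_t(U_t)\le(1+\varepsilon)\inf_{|U|\le k}\mathcal L_t(U)+3\,\mathrm{dev}_t.$$

Here $\mathrm{dev}_t$ is the largest gap between empirical and expected risk over $k$ centers of norm at most $5R$. It is $\tilde O(R^2\sqrt{k/n})$ with high probability [17].

**Theorem 3 (FIC-FR).** FIC-FR runs in polynomial time per stage and always outputs an $O(1)$-approximate model with at most $k+p$ centers. Its expected number of retrainings is

$$O\Big(\frac k{p+1}\,\log k\,\log^2n\,\log(2\Delta)\Big).$$

The expected number of label changes of each instance is at most $O(\log k\log n)$ times this bound.

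The proof is in Section VI-G. For $p=\lfloor\delta k\rfloor$ with $0<\delta\le1$, the number of retrainings is $O(\delta^{-1}\log^3n\log(2\Delta))$.

We turn to lower bounds. They hold for online algorithms with unlimited computation and full access to the old data.

**Theorem 4 (Retrainings).** Let $\alpha\ge1$, and let $J\ge1$ be an integer. Consider an algorithm that always outputs $\alpha$-approximate models with at most $k$ centers. There is a stream with $n=k+1$ and $\Delta=(4\alpha)^J$ on which its expected number of retrainings is at least

$$J\Big(\frac{\ln((k+2)/3)}{2\alpha+1}-1\Big).$$

If the algorithm is deterministic, the bound improves to $J\big(\frac{k-1}{2\alpha+1}-1\big)$.

The proof is in Section VI-H.

**Theorem 5 (Labels).** For infinitely many $k$, there are $n=O(k\log k)$ and $\varepsilon=\Theta(\log^{-11}k)$ with the following property. Every deterministic algorithm that outputs $(1+\varepsilon)$-approximate models with at most $k$ centers makes $\Omega(nk/\log k)$ label changes on some stream with $\Delta\le2$.

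The proof is in Section VI-I.

**Remark 4.** For fixed $\alpha$ and large $k$, Theorem 4 gives $\Omega(\log k\log\Delta)$ retrainings in general and $\Omega(k\log\Delta)$ for deterministic algorithms. On the streams of Theorem 5, FIC-ER changes each label only $\mathrm{polylog}(k)$ times in expectation. So no deterministic way of iterating or tuning FIC-MR can match Theorem 2.

## V. Conclusion

Model reuse can fail at any one increment. A randomized algorithm can nevertheless make it succeed at all but polylogarithmically many increments per doubling of the optimum, with no extra centers and an arbitrarily small loss in cost. Deterministic algorithms cannot.

Three problems remain open. The exponents in Theorem 2 are far from the lower bound. We do not know whether polylogarithmic bounds are attainable in polynomial time with only $k$ centers and a constant approximation factor. Finally, our anchors must be observed at later stages, so streams with fresh instances at every stage need a different way of extending the centers.

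## VI. Proofs

### A. Proof of Theorem 1

Let $X$ be a uniform sign and $G$ an independent standard Gaussian. Put $\phi(a)=I(X;\frac{\sqrt a}2X+G)$, in nats. The I-MMSE identity [18] gives $\phi'(a)=\frac18\mathbb E(X-\hat X)^2$, where $\hat X$ is the posterior mean of $X$. For $a\le2$,

$$\mathbb E(X-\hat X)^2=1-\mathbb E\hat X^2\ge1-\mathbb E|\hat X|=2\Pr[G>\sqrt a/2]>0.47.$$

Thus $\phi$ is nondecreasing, and $\phi'\ge1/20$ on $[0,2]$.

Fix a scale $r>0$. Draw a point $J\sim\omega$, and add independent $N(0,r)$ noise to each of its features. Let $W_t$ consist of the noisy features up to stage $t$. Then $\Phi_r(t)=I(J;W_t)$ is nondecreasing and lies in $[0,\ln N]$.

Given $s'\le t'$, call a pair $e$ *stretched* if $D_{s'}(e)\le r$ and $D_{t'}(e)>D_{s'}(e)+\zeta r$. Put weights $\mu_e\ge0$ of maximum total on the stretched pairs, subject to $\sum_{e\ni i}\mu_e\le\omega_i$ for all $i$. Let $Z_r$ be the set of points whose constraint is tight. It meets every stretched pair, and $\omega(Z_r)\le2\sum_e\mu_e$.

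Define a variable $Q$, independent of the noise, as follows. Given $J=i$, it equals the pair $e\ni i$ with probability $\mu_e/\omega_i$, and a dummy value otherwise. Then $\Pr[Q=e]=2\mu_e$, and given $Q=e$ the point $J$ is uniform on $e$. Therefore

$$\begin{aligned}\Phi_r(t')-\Phi_r(s')&=I(J,Q;W_{t'}\mid W_{s'})\ \ge\ I(J;W_{t'}\mid W_{s'},Q)\\&\ge\sum_e2\mu_e\big[\phi(D_{t'}(e)/r)-\phi(D_{s'}(e)/r)\big]\ \ge\ \frac\zeta{20}\,\omega(Z_r).\end{aligned}$$

Now let $\Phi=\sum_r\Phi_r$, summed over the scales $r=2^jr_0$ with $0\le j\le\lceil\log_2(r_1/r_0)\rceil$. The windows are the intervals on which $\lfloor20\Phi/(\zeta\xi)\rfloor$ is constant, and their number is as claimed. For a window $[s',t']$, take $Z=\bigcup_rZ_r$. Then $\omega(Z)\le\xi$.

Given $s,t,i,j$ as in the statement, let $r$ be the least scale with $r\ge D_s(i,j)$. The pair is not stretched at this scale, so its squared distance grows by at most $\zeta r$ over the whole window. Since $r\le2(D_s(i,j)+r_0)$, inequality (5) follows. ∎

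### B. Proof of Theorem 2

We use four lemmas. The first two concern the reuse procedure. In them, $L$ is any upper bound on the number of levels below $\lambda$. The number $L$ of Section III-B is such a bound for FIC-ER.

**Lemma 1.** Fix $\Pi$ and the anchors of the original centers, and continue the run to stage $t$ without abandoning it. Let $U$ be the set of original centers, and let $G$ be any fixed finite set of points in the feature space of stage $t$. Put $\rho_i=D_t(i,U\cup G)$. Let $Y$ contain every $i$ with $D_t(i,\mathbf u(i))>\beta_i^0$. Then the sum $S$ of the levels of all requests satisfies

$$\mathbb ES\le300\Big(\sum_{i\in Y}(\beta_i^0+\rho_i)+\lambda L|G|\Big).$$

The expected number of clones is at most $\mathbb ES/\lambda$, and the cost never exceeds $\sum_i\beta_i^0+S$.

**Lemma 2.** If either algorithm starts at most $R$ runs in expectation, then each instance changes its label at most $\log_2n+(L+2)(1+\ln2k)R$ times in expectation.

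For the next two lemmas, fix an epoch of FIC-ER with last stage $e$. Let $\Pi^*$ be an optimal partition into $m$ clusters at stage $e$. Let $F$ be its set of centroids, let $f(i)$ be the centroid of the cluster of $i$, and put $c_i^*=D_e(i,f(i))$. Then $B\le\sum_ic_i^*\le b\le2B$.

**Lemma 3.** The epoch splits into $O(L^3\zeta^{-1}\eta^{-2})$ windows that depend only on the stream. Each has a set $Z$ for which (5) holds with $r_0=B/n$ and $r_1=4B$. Moreover, for every stage $s$ in the window,

$$c^*(Z)\le4\eta B,\qquad\mathbb E_{\Pi\sim\nu_s}v_s^\Pi(Z)\le20\eta B.\tag{6}$$

**Lemma 4.** Conditionally on the past, a run that starts in such a window survives through its last stage with probability at least $1/2$.

The lemmas are proved in Sections VI-C to VI-F.

*Proof of Theorem 2.* A run starts with at most $k$ centers and cost at most $b\le(1+\varepsilon)B$. Since $B\le\mathrm{OPT}_t(k)$ from then on, the abandonment rule gives the approximation guarantee.

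Consider the epochs with a given index $l$. At the start of each, $\mathrm{OPT}_t(k-p_l)$ is within a factor $2$ of $\mathrm{OPT}_t(k)$. From one such start to the next, it grows by a factor at least $1+\eta/2$. Hence there are $O(P\eta^{-1}\log(2\Delta))$ epochs in all.

By Lemma 4, at most two runs start in each window in expectation. By Lemma 3, the expected number of runs is therefore

$$O\big(PL^3\zeta^{-1}\eta^{-3}\log(2\Delta)\big)=O\big(\varepsilon^{-7}L^{11}\log(2\Delta)\big).$$

Retrainings occur only when runs start. Lemma 2 gives the bound on label changes. ∎

### C. Proof of Lemma 1

The last two claims are immediate from the procedure. For the first, say that a request *fails* if the list it creates is empty by stage $t$.

Only instances in $Y$ make requests. The first request of $i$ has level at most $256\beta_i^0$. Each later request follows a failed one and has $16$ times its level. Thus

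$$S\le256\sum_{i\in Y}\beta_i^0+16\sum_{\text{failed requests}}r.$$

The requests of $i$ with $r<16\rho_i$ have distinct levels, which sum to at most $18\rho_i$.

Consider a request of $i$ with $r\ge16\rho_i$. If $\rho_i$ is attained in $U$, that center stays on the list and the request does not fail. Otherwise $\rho_i$ is attained at some $\mathbf z\in G$, chosen once for each $i$. We then say that the request has *type* $(\mathbf z,r)$.

Suppose a request of this type, made by $j$, creates a clone. At stage $t$, the distance from this clone to any instance $i$ making a request of the same type is at most

$$\sqrt{\rho_i}+\sqrt{\rho_j}+\sqrt r/4<\sqrt r.$$

So neither this request nor any later one of its type fails. If $r\ge\lambda$, the type has no failures. If $r<\lambda$, each request clones with probability $r/\lambda$, so the type has at most $\lambda/r$ failures in expectation. There are at most $L|G|$ types with $r<\lambda$, and each contributes at most $\lambda$ to the expected sum of failed levels. Adding the bounds proves the lemma. ∎

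### D. Proof of Lemma 2

A request of level at least $\lambda$ creates a clone that stays on the list. Hence an instance has at most $L+2$ lists in a run. A list that is used for an output has at most $2k$ centers.

When a list is created, the stage at which each of its centers would be deleted is already determined by the stream. It is independent of the fresh random order. Rank the centers from latest to earliest deletion. The center of rank $j$ can come first on the list only if the random order puts it ahead of ranks $1,\dots,j-1$, which has probability $1/j$. So, conditionally on the past, a list supplies at most $1+\ln2k$ labels in expectation. Sum over the lists, and add the changes made while the optimum is zero. ∎

### E. Proof of Lemma 3

Within the epoch, loads increase and the family of admissible partitions shrinks. So $K_s\subseteq K_{s'}$ for $s'\le s$, and the entropy $H(w^s)\in[0,\ln n]$ is nonincreasing. Split the epoch into the $O(L/\eta)$ intervals on which $\lfloor H(w^s)/\eta\rfloor$ is constant.

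If $w'$ maximizes entropy on a convex set, then every $w$ in the set satisfies $\mathrm{KL}(w\|w')\le H(w')-H(w)$ [19]. Let $s'$ be the first stage of one of our intervals, and let $s$ be any stage in it. Then $\mathrm{KL}(w^s\|w^{s'})\le\eta$. Apply the inequality $\mathbb E_w\psi\le\mathrm{KL}(w\|w')+\ln\mathbb E_{w'}\exp(\psi)$ to the indicator of a set $Z$. It gives

$$w^s(Z)\le\eta+2w^{s'}(Z).$$

On this interval, apply Theorem 1 with $\xi=\eta$ and $\omega=\frac12\big(w^{s'}+c^*/\sum_ic_i^*\big)$. It yields $O(L^2/(\zeta\eta))$ windows. In each of them, $c^*(Z)\le4\eta B$ and $w^s(Z)\le5\eta$. Together with (4), this proves (6). ∎

### F. Proof of Lemma 4

Let the run start at $s$, and let $t$ be the last stage of the window. Put

$$Y=\{i:\ i\in Z\text{ or }a(i)\in Z\},\qquad\Xi=\sum_{i\in Y}\big(c_i+g_i+c_i^*+c_{a(i)}^*\big).$$

Every $g_i$ is at most $2\,\mathrm{cost}_s(\Pi)\le4B$. So (2) and (5) show that $Y$ satisfies the hypothesis of Lemma 1.

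**Step 1: $\Xi$ is small.** Let $\delta_j=c_j^*-D_s(j,F)\ge0$. By (3), $\sum_j\delta_j\le\eta B$. For all $i$ and $j$,

$$c_j^*\le\delta_j+D_s(j,f(i))\le\delta_j+2D_s(i,j)+2c_i^*.$$

Given $\Pi$, the matrix $M_{ij}=\Pr[a(i)=j]$ is symmetric and doubly stochastic. Using (1),

$$\begin{aligned}\mathbb E[\Xi\mid\Pi]&\le2\sum_{i\in Z}\sum_jM_{ij}\big(c_i+c_j+D_s(i,j)+c_i^*+c_j^*\big)\\&\le2\big(4v_s^\Pi(Z)+3c^*(Z)+\eta B\big).\end{aligned}$$

By (6), $\mathbb E\,\Xi\le186\eta B$. Also $\mathbb E\sum_ig_i\le4B$. By Markov's inequality, with probability at least $0.8$ both quantities are at most ten times these bounds. In that case

$$\Xi\le\zeta\gamma B/6,\qquad\sum_i\beta_i^0\le(1+83\zeta)B.\tag{7}$$

Fix $\Pi$ and anchors that satisfy (7).

**Step 2: few optimal clusters need a new center.** Let $X$ be the set of $i\in Y$ such that $i$ and $a(i)$ lie in different clusters of $\Pi^*$. Call a cluster $A$ of $\Pi^*$ *torn* if $|X\cap A|\ge\zeta|A|$, and let $h$ be the number of torn clusters.

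For a torn cluster $A$ with centroid $f$, let its *target* be the other cluster whose centroid $f'$ is nearest to $f$ at stage $s$. Sending all of $A$ to $f'$ raises the cost at stage $s$ by exactly

$$|A|\,D_s(f,f')\le\frac1\zeta\sum_{i\in X\cap A}D_s\big(f,f(a(i))\big)\le\frac3\zeta\sum_{i\in X\cap A}\big(c_i^*+g_i+c_{a(i)}^*\big).$$

These increases sum to at most $3\Xi/\zeta\le\gamma B/2$.

Mark each cluster independently with probability $1/2$. For some outcome, at least $h/4$ torn clusters are marked and have unmarked targets. Send these clusters to their targets. The result uses at most $m-h/4$ centers and costs at most $b+\gamma B/2$ at stage $s$. By (3), fewer than $q$ centers were removed. Hence

$$h\le4(q-1)\le4\sigma(p+1)/L.$$

Let $G$ be the set of centroids of torn clusters. Then $\lambda L|G|\le4\zeta B$.

**Step 3: the other clusters can use the original centers.** For $j\in Y\setminus X$, equation (2) gives

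$$D_t(j,U)\le c_j+2c_j^*+2c_{a(j)}^*.\tag{8}$$

For $j\notin Y$, we have $D_t(j,U)\le\beta_j^0$. Hence $\sum_{j\notin X}D_t(j,U)\le3B$. If a cluster $A$ with centroid $f$ is not torn, averaging over $A\setminus X$ gives

$$|X\cap A|\,D_t(f,U)\le\frac{2\zeta}{1-\zeta}\sum_{j\in A\setminus X}\big(c_j^*+D_t(j,U)\big).$$

The right-hand sides sum to at most $20\zeta B$.

An instance $i\in X$ has $\rho_i\le c_i^*$ if its cluster is torn, and $\rho_i\le2c_i^*+2D_t(f(i),U)$ otherwise. Together with (8), this gives $\sum_{i\in Y}\rho_i\le2\Xi+40\zeta B$. Also $\sum_{i\in Y}\beta_i^0\le\Xi+2\zeta B$.

**Step 4: the run survives.** Lemma 1 now gives $\mathbb ES\le300\cdot47\,\zeta B\le0.015\,\varepsilon B$. The expected number of clones is thus at most $0.015(p+1)$. With conditional probability at least $0.95$, there are at most $p$ clones and $S\le\varepsilon B/2$. Through stage $t$, the run then has at most $m+p=k$ centers, and by (7) its cost is at most $(1+\varepsilon)B$. It survives with probability at least $0.8\cdot0.95>1/2$. ∎

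### G. Proof of Theorem 3

The running time and the approximation guarantee follow from the definition of the algorithm. Let $\alpha$ be the approximation factor of the offline algorithm, and let $L=\lceil\log_{16}(C_1n)\rceil$.

Split the stages with positive optimum into $O(\log(2\Delta))$ phases, in each of which $B_0\le\mathrm{OPT}_t(k)\le2B_0$ for some $B_0$. Fix a phase. Define $F$, $f(i)$ and $c_i^*$ from an optimal partition into $k$ clusters at its last stage. Apply Theorem 1 to the $k$ points of $F$, with uniform weights and

$$\zeta=1,\qquad r_0=B_0/n,\qquad r_1=96\alpha B_0,\qquad\xi=\frac{p+1}{6000Lk}.$$

This gives $O(\frac k{p+1}\log k\log^2n)$ windows.

Consider a run that starts at $s$, in a window with last stage $t$ and exceptional set $Z\subsetneq F$. For $f'\in Z$, let $\pi(f')$ be the point of $F\setminus Z$ nearest to $f'$ at stage $s$. For $f'\notin Z$, let $\pi(f')=f'$. In Lemma 1, take $G=Z\cup\pi(Z)$, and let $Y$ contain all instances.

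Fix $i$, and write $f=f(i)$ and $f'=f(a(i))$. If $f\in Z$, then $\rho_i\le c_i^*$. Otherwise

$$D_s(f,\pi(f'))\le4D_s(f,f')\le12\big(c_i^*+g_i+c_{a(i)}^*\big)\le r_1,$$

so (5) gives $D_t(f,\pi(f'))\le3D_s(f,\pi(f'))+2B_0/n$. The point $\pi(f')$ either belongs to $G$ or equals $f'$, and $D_t(f',\mathbf u(i))\le2c_{a(i)}^*+2c_{a(i)}$. In all cases,

$$\rho_i=O\big(c_i^*+g_i+c_{a(i)}^*+c_{a(i)}+B/n\big).$$

Now average over the anchors, using double stochasticity and $\sum_ic_i^*\le2B$. Lemma 1 yields

$$\mathbb E\Big[\sum_i\beta_i^0+S\Big]\le C_2B+300\lambda L|G|\le C_2B+C_1B/10,$$

where $C_2\ge1$ is an absolute constant that does not depend on $C_1$. Take $C_1=10C_2$. The cost then exceeds $C_1B$ with probability at most $1/5$, and there are more than $p$ clones with probability at most $1/5$. So at most two runs start in each window in expectation. Lemma 2 completes the proof. ∎

### H. Proof of Theorem 4

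We adapt the lower bounds for paging [15]. Every feature is nonzero on only one instance. Then $D_t(i,j)=h_i+h_j$ for $i\ne j$, where the *heights* $h_i$ can be raised at will. At stage $1$ all heights are $1$.

The stream has $J$ phases. A phase begins with all heights equal to some $h$. In each of $k-1$ stages, one more instance is raised to height $4\alpha h$. A final stage raises the remaining two. Until that final stage, the optimum equals $h$.

At any stage with optimum $h$, some two instances $i,j$ share a nearest center, so $D_t(i,U_t)+D_t(j,U_t)\ge D_t(i,j)/2$. The cost is at most $\alpha h$, so neither has been raised in this phase. Hence some unraised instance is *exposed*, meaning that $D_t(i,U_t)\ge h/2$.

Call one of the $k-1$ stages a *hit* if it raises an instance that was exposed at the previous stage. Under reuse, $D_t(i,U_t)$ cannot decrease. So a stretch of these stages without retraining contains at most $2\alpha$ hits. A phase with $R$ retrainings therefore has at most $(2\alpha+1)(R+1)$ hits.

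Against a deterministic algorithm, all $k-1$ stages can be made hits. Against a randomized algorithm, raise the instances in uniformly random order. The expected number of hits is then at least $\sum_{j=3}^{k+1}1/j\ge\ln((k+2)/3)$. Sum over the phases, and fix a stream that attains the average. ∎

### I. Proof of Theorem 5

The construction lets one instance control the labels of many. It uses paths with two competing matchings, as in the hardness proof of [20], but with geometrically varying multiplicities. Let $d\ge2$, $M=d(d+1)$ and $\kappa=1/(2M+2)$.

**The graph.** The instances are copies of *sites*, and site $v$ has $w_v$ copies.

- There are $d$ *wires*. Each is a path with positions $0,\dots,2d$, and the site at position $j$ has $2^{\min(j,2d-j)}$ copies.
- Any two ends of different wires are adjacent.
- There are $2^d$ *keys*, with one copy each. They correspond to the ways of choosing one end of every wire. Key $y$ is adjacent to the set $S_y$ of its chosen ends.

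Let $k=2^d+d^2$. There are $k+M$ sites and $n=O(d\,2^d)$ instances. Put $a_{uv}=1-\kappa$ on edges at keys, $a_{uv}=1$ on other edges, and $a_{uv}=0$ on non-edges.

**The first stage.** Order the sites with the keys last, so that each site has at most $2d$ earlier neighbors. With orthonormal vectors $\mathbf e_v$ and a small $\tau>0$, let

$$\mathbf x_v=w_v^{-1/2}\Big(\mathbf e_v+\tau\sum_{u<v}a_{uv}\frac{w_u+w_v}{2\sqrt{w_uw_v}}\,\mathbf e_u\Big).$$

Adjacent sites have multiplicities within a factor $2$ of each other. Therefore

$$\|\mathbf x_u-\mathbf x_v\|^2=(1/w_u+1/w_v)\big(1-\tau a_{uv}+O(\tau^2d)\big).$$

A set $A$ of sites costs $\sum_{\{u,v\}\subseteq A}w_uw_v\|\mathbf x_u-\mathbf x_v\|^2/w(A)$. This equals

$$(|A|-1)\big(1-\tau+O(\tau^2d)\big)+\tau\,\mathrm{def}(A),\qquad\text{where }\ \mathrm{def}(A)=\sum_{\{u,v\}\subseteq A}\frac{w_u+w_v}{w(A)}(1-a_{uv}).$$

For a partition of the sites into $k$ clusters, the numbers $|A|-1$ sum to $M$. Up to the error term, its cost is thus determined by its total *deficit* $\sum_A\mathrm{def}(A)$.

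**Partitions of small deficit.** Suppose a cluster $A$ is not a clique, and let $v$ be its heaviest site. Either $v$ has a non-neighbor in $A$, or every site of $A$ has multiplicity at least $w_v/2$. In both cases some non-adjacent pair has total multiplicity at least $w_v$. Hence $\mathrm{def}(A)\ge1/|A|\ge2\kappa$.

A clique without a key has deficit $0$. A clique consisting of a key and $j\ge1$ ends has deficit $2\kappa j/(j+1)\ge\kappa$. So if the total deficit is below $2\kappa$, all clusters are cliques and at most one key is not a singleton.

The keys and the sites at odd positions form an independent set of size $k$, so each cluster contains exactly one of them. A wire has $d+1$ even positions, and each of its $d$ odd sites can share a cluster with at most one of these. Thus every wire has an end in the cluster of the one non-singleton key $y$. That cluster is $\{y\}\cup S_y$, and the rest of each wire is split into consecutive pairs. Call this partition $\Pi_y$. Its total deficit is $2\kappa d/(d+1)$.

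Put $\Gamma=2\tau\kappa/(d+1)$ and $C_0=M(1-\tau)+d\,\Gamma$. Take $\tau$ to be a small enough constant times $d^{-6}$, so that the error $O(\tau^2dM)$ is at most $\Gamma/100$. Each $\Pi_y$ then costs $C_0\pm0.01\Gamma$. Every other partition of the sites into $k$ clusters costs at least $C_0+0.99\Gamma$. So does every partition into fewer clusters, since it costs more than $M\ge C_0+\Gamma$. Let $\varepsilon=\Gamma/(100M)=\Theta(d^{-11})$.

**The later stages.** To *kill* a key $y$, add a feature that equals $2$ on $y$ and $0$ elsewhere. This raises the cost of $\Pi_y$ by at least $2$, and it leaves the cost of every other $\Pi_{y'}$ unchanged. While some key is alive, the algorithm's model must cost at most $C_0+0.02\Gamma$.

The model may give different labels to copies of one site. Choose a uniformly random copy of each site, and give the whole site the label of that copy. The expected cost of the resulting partition is at most the cost of the model. So with probability at least $0.97$, the partition is $\Pi_y$ for a live key $y$. Keys and ends have single copies, so this $y$ is determined by the model. The next stage kills it. The stream makes $2^d-1$ kills, and $\Delta\le2$.

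Consecutive models determine different keys, which choose different ends of some wire. The middle site of that wire then has different partners in the two partitions. Use the same random copies for both models. With probability at least $0.94$, the chosen copy of the middle site or of its old partner changes label. Each of these sites has at least $2^{d-1}$ copies, so at least $0.94\cdot2^{d-1}$ instances change label at every kill. The total is $\Omega(4^d)=\Omega(nk/\log k)$. ∎
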